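\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Asymptotically Optimal Length of String Stable Platoons under Cooperative Constant-Spacing Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how many vehicles a cooperative controller with bounded gains can keep strongly string stable. The vehicles are double integrators at constant spacing. Each receives data from its predecessor with a common delay $\tau$, which is treated exactly. For the three-gain protocol of Qiu et al., let the position gains lie in $[\alpha,B^2]$, the velocity gains in $(0,B]$ and the feedforward gains in $[0,\bar\gamma]\cap[0,1)$, where $B\ge2\sqrt\alpha$. Put $\gamma_*=\min\{\bar\gamma,\sqrt{1+B^2\tau^2}-B\tau\}$. The attainable length is infinite if and only if $\gamma_*=1$. Otherwise it is asymptotic to $\frac{B^2}{2\alpha}\frac{1+\gamma_*}{1-\gamma_*}$ as $B/\sqrt\alpha\to\infty$ with $\tau\sqrt\alpha$ bounded, and explicit gains attain this value asymptotically. We also consider dynamic and nonlinear controllers with analogous gain bounds, $\tau>0$, and gain at most $1/\alpha$ from leader acceleration to spacing error. For these, the optimal length has order $(B+1/\tau)^2/\alpha$. For small delays, a first-order high-pass feedforward filter attains this order.
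\end{abstract}

\begin{IEEEkeywords}
Vehicular platoons, string stability, non-identical control, communication delay, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{utomated} vehicles that keep a constant distance from each other use road space efficiently, but they tend to amplify disturbances. A platoon in which this amplification does not occur is called string stable \cite{Feng}, and the multidimensional version of the property is called mesh stability \cite{Pant}. With constant spacing and predecessor information only, identical linear controllers are string unstable \cite{Seiler}. Communicating the predecessor's input over an imperfect channel does not remove the obstruction \cite{FS1}. Recent constant-spacing experiments therefore treat the platoon length as a design variable \cite{Massow}.

Non-identical controllers offer a way around this difficulty. Khatir and Davison \cite{Khatir} obtained eventual string stability with gains that grow linearly along the platoon. Pates \cite{Pates} kept the head-to-tail amplification arbitrarily close to one, using controllers whose bandwidths tend to zero. On the negative side, Middleton and Braslavsky \cite{MB} proved string instability of heterogeneous linear platoons under uniform high-frequency and transient requirements. Farnam and Sarlette \cite{FS2} proved an impossibility result for identical, possibly nonlinear, discrete-time controllers when disturbances act on all vehicles.

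The closest work is that of Qiu, Liu, Wang, Yu and Baldi \cite{Qiu}, who combine non-identical position and velocity gains with acceleration feedforward over a vehicle-to-vehicle (V2V) link. Their main theorem gives sufficient conditions for strong string stability, and they observe that these conditions allow sublinear growth of the gains. They handle delay through a Pad\'e approximation. Their analysis does not determine the least gain needed for a given length, nor how much communication can reduce it.

In this work we answer both questions asymptotically, for double-integrator vehicles with the same delay on every link. The contributions are the following.
\begin{itemize}
\item For the delay-free protocol of \cite{Qiu}, with feedforward gains in $[0,1)$, the sufficient conditions are sharpened to necessary and sufficient ones (Theorem~\ref{th:iff}).
\item The main result gives the largest strongly string stable length under the gain bounds \eqref{adm}, with its exact leading constant in the limit of large gains and bounded delay (Theorems~\ref{th:low} and~\ref{th:up}). The delay is not approximated. Without delay, bounded gains can serve an infinite platoon. With any fixed positive delay and position gains at least $\alpha$, the least gain bound for $n$ vehicles is $(1+o(1))\sqrt{2\alpha n}$, the same as without communication.
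\item For positive delay, we find the optimal order of the length over all dynamic and nonlinear controllers satisfying the gain bound \eqref{class} and a prescribed spacing accuracy (Theorem~\ref{th:gen}). With fixed feedback gains, a first-order filter attains a length of order $1/\tau^2$. The three-gain protocol under \eqref{adm} cannot exceed order $1/\tau$ as $\tau\to0$.
\end{itemize}

Section~\ref{sec:model} introduces the model. Section~\ref{sec:long} contains the longitudinal results, and Section~\ref{sec:lat} shows that lateral control does not restrict the length further. Section~\ref{sec:num} gives numerical examples and Section~\ref{sec:con} concludes.

{\bf Notations}: $\hat x$ is the Laplace transform of $x$, $j=\sqrt{-1}$, and $\|G\|_\infty=\sup_\omega|G(j\omega)|$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_H=(H^{-1}\int_0^H|x|^2dt)^{1/2}$ is the root mean square of $x$ on $[0,H]$.

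\section{Model formulation and preliminaries}\label{sec:model}
A platoon of length $n$ consists of a leader, indexed by $0$, and followers $1,\dots,n$. We use the linearized, decoupled model of \cite{Qiu}:
\begin{gather}
\ddot e_i=a_{i-1}-a_i,\label{long}\\
\dot\phi_i=\rho\vartheta_i-r_i,\qquad \dot\vartheta_i=r_{i-1}-r_i.\label{lat}
\end{gather}
Here $e_i$ is the spacing error, $a_i$ the acceleration, $\phi_i$ and $\vartheta_i$ the following-angle and orientation errors, and $r_i$ the angular velocity. The constant $\rho>0$ is the nominal speed divided by the nominal distance. In the string stability analysis, initial conditions are zero, all signals vanish for $t<0$, and the leader's inputs are the disturbances.

\subsection{Error dynamics}
The longitudinal protocol of \cite{Qiu}, with V2V delay $\tau\ge0$, is
\begin{equation}\label{ctrl}
a_i(t)=\alpha_ie_i(t)+\beta_i\dot e_i(t)+\gamma_ia_{i-1}(t-\tau).
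\end{equation}
We always assume $\alpha_i,\beta_i>0$ and $0\le\gamma_i<1$. Put $z=\ee^{-\tau s}$ and $D_i=s^2+\beta_is+\alpha_i$. Then
\[
C_i:=\frac{\hat e_i}{\hat a_{i-1}}=\frac{1-\gamma_iz}{D_i},\qquad
T_i:=\frac{\hat a_i}{\hat a_{i-1}}=\frac{\gamma_izs^2+\beta_is+\alpha_i}{D_i}.
\]
Each $D_i$ is Hurwitz, so the cascade is asymptotically stable for every delay. Consecutive errors satisfy $\hat e_{i+1}=G_{i,i+1}\hat e_i$, where
\begin{equation}\label{G}
G_{i,i+1}=\frac{T_iC_{i+1}}{C_i}=\frac{1-\gamma_{i+1}z}{1-\gamma_iz}\,\frac{\gamma_izs^2+\beta_is+\alpha_i}{D_{i+1}}
\end{equation}
is bounded and analytic in the right half-plane.

\subsection{String stability definitions}
\begin{definition}
\cite{Feng,Qiu} The platoon is \emph{strong frequency-domain string stable} (SFSS) if $\|G_{i,i+1}\|_\infty\le1$ for $1\le i<n$.
\end{definition}

By causality and Parseval's identity, SFSS implies $\|e_{i+1}\|_H\le\|e_i\|_H$ for every $H>0$. Any block of consecutive vehicles in an SFSS platoon is itself an SFSS platoon.

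It is convenient to introduce
\[
\epsilon_i=1-\gamma_i,\qquad m_i=1/\epsilon_i,\qquad k_i=\alpha_im_i,\qquad b_i=\beta_im_i.
\]
At $s=j\omega$ with $\omega>0$, write $y=\omega^2$, $\chi=2-2\cos\omega\tau$ and $\sigma=\omega\sin\omega\tau$. Then
\begin{equation}\label{trig}
0\le\chi\le\tau^2y,\qquad |\sigma|\le\tau y.
\end{equation}
Direct calculation gives $L_i:=|1-\gamma_iz|^2=\epsilon_i^2+\gamma_i\chi$ and
\begin{equation}\label{g}
|T_i|^2=1+\frac{yg_i}{|D_i|^2},\qquad
g_i=2\alpha_i\epsilon_i+\alpha_i\gamma_i\chi+2\gamma_i\beta_i\sigma-(1-\gamma_i^2)y.
\end{equation}
Define
\[
U_i(\omega)=\frac1{y|C_i|^2}=\frac{\beta_i^2+(\alpha_i-y)^2/y}{L_i}.
\]
By \eqref{G}, SFSS is equivalent to
\begin{equation}\label{rec}
U_{i+1}\ge|T_i|^2U_i=U_i+g_i/L_i\qquad(\omega>0,\ 1\le i<n).
\end{equation}
Since $G_{i,i+1}(0)=k_i/k_{i+1}$, SFSS also forces $k_1\le\dots\le k_n$.

\begin{definition}
Let $\alpha>0$, $B\ge2\sqrt\alpha$ and $\bar\gamma\in[0,1]$. The gains in \eqref{ctrl} are \emph{admissible} if
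\begin{equation}\label{adm}
\alpha\le\alpha_i\le B^2,\qquad 0<\beta_i\le B,\qquad \gamma_i\in[0,\bar\gamma]\cap[0,1).
\end{equation}
We denote by $N^*$ the supremum of the lengths of SFSS platoons with admissible gains and delay $\tau$.
\end{definition}

The lower bound on $\alpha_i$ means that a constant unit disturbance added to the acceleration of vehicle $i$ changes its steady-state spacing by at most $1/\alpha$.

\section{Longitudinal control}\label{sec:long}
\subsection{Exact conditions without delay}
\begin{theorem}\label{th:iff}
[Necessary and sufficient conditions] Let $\tau=0$. The platoon \eqref{long}, \eqref{ctrl} is SFSS if and only if, for each $1\le i<n$, the numbers
\[
c_0=k_{i+1}^2-k_i^2,\quad
c_1=b_{i+1}^2-b_i^2-2k_{i+1}m_{i+1}+2k_i(m_i-1),\quad
c_2=m_{i+1}^2-(m_i-1)^2
\]
satisfy $c_0\ge0$, $c_2\ge0$ and $c_1\ge-2\sqrt{c_0c_2}$.
\end{theorem}
\begin{IEEEproof}
Multiplied by $y$, condition \eqref{rec} reads
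\[
(k_{i+1}-m_{i+1}y)^2+b_{i+1}^2y\ge(k_i-(m_i-1)y)^2+b_i^2y,
\]
that is, $c_0+c_1y+c_2y^2\ge0$ for all $y>0$. Letting $y\to0$ and $y\to\infty$ gives $c_0,c_2\ge0$. In that case $\inf_{y>0}(c_0/y+c_2y)=2\sqrt{c_0c_2}$, which proves the claim.
\end{IEEEproof}

\begin{remark}
[Comparison and role of the gain bounds] The conditions of \cite[Theorem 1]{Qiu} require $c_0,c_1,c_2\ge0$. Theorem~\ref{th:iff} also shows why \eqref{adm} bounds $\alpha_i$ on both sides. If all $\gamma_i=0$, it suffices to take $\alpha_i$ nondecreasing and $\beta_{i+1}^2=\beta_i^2+2\alpha_i^2/\alpha_{i+1}$. Any length is then possible with bounded $\beta_i$, if the $\alpha_i$ are either very small or grow very fast.
\end{remark}

\subsection{Proposed non-identical gains}
Define
\begin{equation}\label{N}
\gamma_\tau=\sqrt{1+B^2\tau^2}-B\tau,\qquad
\gamma_*=\min\{\bar\gamma,\gamma_\tau\},\qquad
N=\frac{B^2}{2\alpha}\,\frac{1+\gamma_*}{1-\gamma_*}.
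\end{equation}
Put $m_\tau=1/(1-\gamma_\tau)$ and $m_*=1/(1-\gamma_*)$, allowing the value $\infty$. Then $N=(B^2/\alpha)(m_*-\frac12)$. The number $\gamma_\tau$ solves $1-\gamma_\tau^2=2\gamma_\tau B\tau$. For $\tau>0$, multiplying this identity by $m_\tau$ gives $1+\gamma_\tau=2(m_\tau-1)B\tau$, and hence
\begin{equation}\label{mt}
\frac1{2B\tau}\le m_\tau-1\le\frac1{B\tau}.
\end{equation}

The design first raises the velocity gain to $B$ and then raises the feedforward gain. Let $n_1=\lfloor B^2/(2\alpha)\rfloor$ and $d=\alpha/(B^2-3\alpha)$. Take $\alpha_i=\alpha$ for all $i$, and
\begin{equation}\label{design}
\begin{aligned}
&\beta_i^2=B^2-2\alpha(n_1-i),&&\gamma_i=0,&&1\le i\le n_1,\\
&\beta_i=B,&&\gamma_i=\frac{ld}{1+ld},&&i=n_1+l.
\end{aligned}
\end{equation}
If $\gamma_*<1$, the index $l$ runs over the positive integers, if any, with $1+ld\le(1-2\sqrt\alpha/B)m_*$. If $\gamma_*=1$, that is, if $\tau=0$ and $\bar\gamma=1$, it runs over all positive integers.

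\begin{theorem}\label{th:low}
[Attainable length] Let $B\ge2\sqrt\alpha$ and $\tau\ge0$. The gains \eqref{design} are admissible, give $\|C_1\|_\infty\le1/\alpha$, and give SFSS for every common delay in $[0,\tau]$. The platoon is infinite if $\gamma_*=1$. Otherwise its length is at least $(1-7\sqrt\alpha/B)N$.
\end{theorem}
\begin{IEEEproof}
Rescaling time replaces $(\alpha_i,\beta_i,B,\tau)$ by $(\alpha_i/\alpha,\beta_i/\sqrt\alpha,B/\sqrt\alpha,\tau\sqrt\alpha)$, so we may assume $\alpha=1$. For $i\le n_1$ we have $\beta_i^2\ge2i$. Admissibility follows, and $|D_1|^2\ge1+y^2$ gives $\|C_1\|_\infty\le1$. For $i<n_1$,
\[
|D_{i+1}|^2-|1+j\beta_i\omega|^2=y^2,
\]
so $\|G_{i,i+1}\|_\infty\le1$.

Consider the link from vehicle $n_1+l-1$ to vehicle $n_1+l$. Drop the indices and mark the follower by a prime, so that $m=1+(l-1)d$ and $m'=1+ld$. Set
\[
\Delta=\epsilon-\epsilon'=d\epsilon\epsilon',\qquad S=\epsilon+\epsilon',\qquad E=B^2-2.
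\]
Note that $1\le dE\le2$. Both vehicles have $|D|^2=1+Ey+y^2$, and $L-L'=\Delta(S-\chi)$. Thus \eqref{rec} becomes
\[
\frac{\Delta(S-\chi)}{\epsilon'^2+\gamma'\chi}\ge\frac{yg}{1+Ey+y^2}.
\]
The left side decreases in $\chi$. The bounds \eqref{trig} hold for every delay in $[0,\tau]$, and they give $g\le2\epsilon-\epsilon f(m)y$, where
\[
f(x)=2-1/x-(2B\tau+\tau^2)(x-1).
\]
It therefore suffices to prove that
\[
\Delta(S-\tau^2y)(1+Ey+y^2)-\epsilon y\,(2-f(m)y)(\epsilon'^2+\gamma'\tau^2y)
\]
has nonnegative coefficients as a polynomial in $y$. Since $\gamma'=ld\epsilon'$, the coefficients are
\begin{align*}
P_0&=\Delta S,&
P_1&=\epsilon\epsilon'\,[d(SE-\tau^2)-2\epsilon'],\\
P_2&=\Delta S+\epsilon\,[f(m)\epsilon'^2-\tau^2(dE\epsilon'+2\gamma')],&
P_3&=\tau^2\Delta\,[lf(m)-1].
\end{align*}
If $\tau=0$, they are nonnegative for every $l$, because $S\ge2\epsilon'$ and $f(m)>0$.

Let $\tau>0$ and $\mu=m_\tau\tau$. From $1<m'\le(1-2/B)m_\tau$ and \eqref{mt} we get $2m_\tau/B\le1/(B\tau)$, so $\mu\le\frac12$. Also $\tau\le\mu\epsilon'$. The function $f(x)+\tau^2(x-1)$ is concave, equals $1$ at $x=1$, and vanishes at $x=m_\tau$. Hence, for $1\le x\le m'$,
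\[
f(x)\ge\frac{m_\tau-x}{m_\tau-1}-\mu^2\ge2\mu-\mu^2\ge3\mu^2.
\]
Now $\tau^2\le\epsilon'$ gives $SE-\tau^2\ge2\epsilon'(B^2-3)$, so $P_1\ge0$. Next, $f(m)\epsilon'^2\ge3\tau^2$ and $dE\epsilon'+2\gamma'\le2$, so $P_2\ge0$. Finally, $m=\frac1l+\frac{l-1}{l}m'$, and concavity gives $f(m)\ge f(1)/l=1/l$, so $P_3\ge0$. This proves SFSS.

If $\gamma_*<1$, the length is at least
\[
\Big(\frac{B^2}2-1\Big)+(B^2-3)\Big[\Big(1-\frac2B\Big)m_*-1\Big]-1\ge N-(2B+3)m_*.
\]
Since $m_*\le2N/B^2$ and $B\ge2$, this is at least $(1-7/B)N$.
\end{IEEEproof}

SFSS constrains only the spacing errors. Accelerations can be bounded as well by omitting the first vehicles of the design.

\begin{corollary}
[Bounded accelerations] Let $A>1$ and consider the first $n\ge2$ vehicles of \eqref{design}. They contain a block of at least $(1-1/A)n-2$ consecutive vehicles in which the $H_\infty$ gain from the acceleration of the block's leader to that of any member is at most $A$.
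\end{corollary}
\begin{IEEEproof}
Let $\alpha=1$. SFSS gives $|T_i|\le|C_i/C_{i+1}|$ for $i<n$. For $2\le i<n_1$, the square of this ratio is at most $\beta_i^2/(\beta_i^2-2)\le i/(i-1)$. Let $i=n_1+l$ with $l\ge0$. Since $L_i/\epsilon_i^2=1+m_i(m_i-1)\chi$ is nondecreasing in $m_i$, the ratio is at most $m_{i+1}/m_i=1+1/(B^2-3+l)$. This is at most $i/(i-1)$ because $n_1\le B^2-2$. Hence $\prod_{i=p+1}^q|T_i|\le q/p$ for $1\le p\le q<n$. Keep the vehicles $p+1,\dots,n-1$, where $p=\lceil(n-1)/A\rceil$.
\end{IEEEproof}

\subsection{Finite propagation speed under V2V delay}
The converse results use a bound on how fast a maneuver can travel along the platoon. We prove it for a class of controllers much larger than \eqref{ctrl}. For a signal $x$, put
\[
[x]_t=\sup_{0\le t'\le t}\ee^{B(t-t')}\|x(t')\|,
\]
with $[x]_t=0$ for $t<0$. Let vehicle $i$ transmit a possibly vector-valued message $w_i$, with $w_0=a_0$. Given $B>0$ and $\Gamma\ge1$, we assume only that the closed-loop signals are measurable, locally bounded, and satisfy
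\begin{equation}\label{class}
\max\{|a_i(t)|,\|w_i(t)\|\}\le B^2[e_i]_t+B[\dot e_i]_t+\Gamma[w_{i-1}]_{t-\tau}.
\end{equation}
Such controllers may be non-identical, dynamic, nonlinear and time-varying. Admissible protocols \eqref{ctrl} satisfy \eqref{class} with $w_i=a_i$ and $\Gamma=1$.

Finite propagation speed is also the mechanism behind the discrete-time result of \cite{FS2}. The exponential weight used below is a standard device, in the spirit of \cite{LR}.

\begin{lemma}\label{lem}
[Accumulated spacing error] Assume \eqref{long} and \eqref{class} with $\tau>0$. Put $\nu=8B+(2+\ln\Gamma)/\tau$ and $H=n/(2\nu)$. If $a_0$ is nonnegative and nondecreasing, then
\[
\sum_{i=1}^ne_i(t)\ge\frac13\int_0^t(t-t')a_0(t')\,dt',\qquad 0\le t\le H.
\]
\end{lemma}
\begin{IEEEproof}
Fix $t\le H$ and let $A_i=\sup_{0\le t'\le t}\ee^{-\nu t'}\max\{|a_i(t')|,\|w_i(t')\|\}$. Integrating \eqref{long} and using $\nu\ge B$ gives, for $t'\le t$,
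\[
[\dot e_i]_{t'}\le\frac{A_{i-1}+A_i}{\nu}\,\ee^{\nu t'},\qquad
[e_i]_{t'}\le\frac{A_{i-1}+A_i}{\nu^2}\,\ee^{\nu t'},\qquad
[w_{i-1}]_{t'-\tau}\le A_{i-1}\ee^{\nu(t'-\tau)}.
\]
By \eqref{class}, $A_i\le\frac9{64}(A_{i-1}+A_i)+\ee^{-2}A_{i-1}$, which implies $A_i\le\ee^{-1}A_{i-1}$. Since $A_0\le a_0(t)$,
\[
|a_n(t)|\le\ee^{\nu t-n}a_0(t)\le\ee^{-n/2}a_0(t)\le\tfrac23a_0(t).
\]
Thus $\sum_i\ddot e_i=a_0-a_n\ge a_0/3$ on $[0,H]$. Integrating twice completes the proof.
\end{IEEEproof}

\subsection{Optimality of the proposed gains}
We now show that no admissible gains, monotone or not, can improve the leading term in Theorem~\ref{th:low}.

\begin{theorem}\label{th:up}
[Optimal length] For every $\bar\tau\ge1$ there is a constant $K$, depending only on $\bar\tau$, with the following property. If $B\ge2\sqrt\alpha$, $0\le\tau\sqrt\alpha\le\bar\tau$ and $\gamma_*<1$, then
\[
\Big(1-\frac{7\sqrt\alpha}{B}\Big)N\le N^*\le\Big(1+K\Big(\frac{\sqrt\alpha}{B}\Big)^{1/5}\Big)N,
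\]
with $N$ as in \eqref{N}.
\end{theorem}
\begin{IEEEproof}
The lower bound is Theorem~\ref{th:low}. For the upper bound, assume $\alpha=1$ and put $\delta=B^{-1/5}$. Suppose first that $B\ge B_0$, where $B_0$ is sufficiently large in terms of $\bar\tau$. All implicit constants below depend only on $\bar\tau$. Recall that $B^2m_*/2\le N\le B^2m_*$. By \eqref{trig} and \eqref{g}, whenever $\omega\tau\le\pi$ and $y\le\alpha_i$,
\begin{equation}\label{lowfreq}
U_i\le b_i^2+\frac{k_i^2}{y},\qquad
\frac{g_i}{L_i}\ge\frac{2k_i(1-y/\alpha_i)}{1+m_i^2\tau^2y}.
\end{equation}

Take an admissible SFSS platoon. Since $k_i$ is nondecreasing, the platoon splits into a \emph{head}, where $k_i\le m_*/\delta$, followed by a \emph{tail}, where $k_i>m_*/\delta$. Either part may be empty.

\emph{Step 1: the tail has $O(\delta N)$ vehicles.}

Suppose first that $m_\tau\le2m_*$, so that $\tau>0$. Regard the tail as a platoon of length $n$, numbered from $1$. We apply Lemma~\ref{lem} with $\Gamma=1$. By \eqref{mt}, $\nu=8B+2/\tau\le16Bm_*$, and clearly $\nu\tau=O(B)$. Choose
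\[
a_0(t)=1+\beta_1t+\alpha_1t^2/2,\qquad t\ge0.
\]
Then $\hat a_0=D_1\hat\psi$ with $\psi(t)=\max\{t,0\}^2/2$. Hence $e_1(t)=\psi(t)-\gamma_1\psi(t-\tau)$, and $0\le e_1\le\epsilon_1H^2/2+\tau H$ on $[0,H]$. Lemma~\ref{lem} gives $\sum_ie_i(t)\ge\alpha_1t^4/72$ on this interval. By SFSS,
\[
\frac{\alpha_1H^4}{216}\le\sum_{i=1}^n\|e_i\|_H\le n\Big(\frac{\epsilon_1H^2}2+\tau H\Big).
\]
Substituting $n=2\nu H$ and using $\alpha_1\ge1$, we obtain $H^2\le216\nu H/k_1+432\nu\tau$. Therefore
\[
n=O\big(\nu^2/k_1+\nu\sqrt{\nu\tau}\big)=O\big(\delta B^2m_*+B^{3/2}m_*\big)=O(\delta N).
\]

Suppose next that $m_\tau>2m_*$, which includes the case $\tau=0$. Then $\gamma_*=\bar\gamma$, so $m_i\le m_*$ for all $i$. Also $m_*B\tau\le1$ by \eqref{mt}. Split the tail into the blocks of consecutive vehicles with
\[
\lambda m_*<k_i\le2\lambda m_*,\qquad \lambda\in\{1/\delta,\,2/\delta,\,4/\delta,\dots\}.
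\]
In a nonempty block, $\lambda\le\alpha_i\le B^2$. At $y=\lambda/2$, \eqref{lowfreq} gives $U_i\le9B^2m_*^2$ and $g_i/L_i\ge\lambda m_*/2$. By \eqref{rec}, the block has at most $1+18B^2m_*/\lambda\le19B^2m_*/\lambda$ vehicles. Summing over $\lambda$ bounds the length of the tail by $38\delta B^2m_*$.

\emph{Step 2: the main term.}

In the head, $m_i\le k_i\le m_*/\delta$. Moreover $m_*\tau\le\tau+1/B\le2\bar\tau$ by \eqref{mt}. Evaluate at $\omega=\delta^2$, where $m_i^2\tau^2y\le4\bar\tau^2\delta^2\le\delta$, and put $u_i=\sqrt{U_i(\delta^2)}$. Since $b_i\le Bk_i$, \eqref{lowfreq} gives
\begin{equation}\label{u}
u_i\le b_i+\delta^{-2}k_i\le(1+\delta)Bk_i.
\end{equation}
By \eqref{rec}, \eqref{lowfreq} and $k_i\ge1$, consecutive head vehicles satisfy
\begin{equation}\label{inc}
u_{i+1}^2-u_i^2\ge2(1-2\delta)k_i\ge2(1-3\delta)\xi(u_i),\qquad \xi(u):=\max\{1,u/B\}.
\end{equation}
Define the increasing function
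\[
\Phi(u)=\begin{cases}u^2/2,&0\le u\le B,\\ Bu-B^2/2,&u\ge B.\end{cases}
\]
Its derivative with respect to $u^2$ is $1/(2\xi(u))$, and $\Phi(Bm_*)=N$. If $u_i^2\le u^2\le u_i^2+2\xi(u_i)$, then $\xi(u)\le(1+B^{-2})\xi(u_i)$. Thus \eqref{inc} implies $\Phi(u_{i+1})-\Phi(u_i)\ge1-4\delta$. The head vehicles with $u_i\le(1+2\delta)Bm_*$ therefore form an initial segment of length at most
\[
1+\frac{N+2\delta B^2m_*}{1-4\delta}=(1+O(\delta))N.
\]

\emph{Step 3: the rest of the head has $O(\delta N)$ vehicles.}

We show that these vehicles all amplify one common frequency. In the head, $\delta^{-2}k_i\le\delta^2Bm_*$. By \eqref{u}, each remaining vehicle has $b_i\ge(1+\delta)Bm_*$, and hence $m_i\ge(1+\delta)m_*$. If such a vehicle exists, then $\bar\gamma>\gamma_*$, so $\gamma_*=\gamma_\tau$ and $\tau>0$. Since $m_i\le k_i\le m_*/\delta$, these vehicles satisfy
\begin{equation}\label{box}
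m_*\le m_i\le m_*/\delta,\qquad \gamma_i\ge\delta/2,\qquad \alpha_i\le1/\delta,\qquad \delta B\le\beta_i\le B.
\end{equation}
They also satisfy
\[
\frac{2\gamma_i\beta_i\tau}{1-\gamma_i^2}=\frac{2\gamma_i}{1+\gamma_i}\,b_i\tau
\ge(1+\delta)\frac{2\gamma_\tau B\tau}{1-\gamma_\tau^2}=1+\delta.
\]
Choose the frequency given by $y=\delta/(\bar\tau(\tau+1/B))$. Then $\tau^2y\le\delta$, so $\sigma\ge(1-\delta/6)\tau y$, and \eqref{g} yields
\[
g_i\ge2\gamma_i\beta_i\tau y\Big(1-\frac\delta6-\frac1{1+\delta}\Big)\ge\frac{\delta^2\beta_i\tau y}{3}.
\]
Since $\delta/(2\bar\tau^2)\le y\le\delta B$, we have
\[
(\alpha_i-y)^2/y\le2\bar\tau^2\delta^{-3}+\delta^{-4}\le\delta^{-8}\le\beta_i^2.
\]
Hence $\beta_i^2\le|D_i|^2/y\le2\beta_i^2$. By \eqref{mt}, $B+1/\tau\le2Bm_*$, so
\[
|T_i|^2-1\ge\frac{\delta^2\tau y}{6B}=\frac{\delta^3}{6\bar\tau(B+1/\tau)}\ge\frac{\delta^3}{12\bar\tau Bm_*}=:\eta.
\]
By \eqref{rec}, $U_i$ grows by a factor of at least $1+\eta$ at each of these vehicles. On the other hand, by \eqref{box}, each of $\beta_i^2$ and $L_i=\epsilon_i^2+\gamma_i\chi$ varies among them by a factor of at most $\delta^{-2}$. So $U_i$ varies by a factor of at most $2\delta^{-4}$, and their number is at most
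\[
1+\frac{\ln(2\delta^{-4})}{\ln(1+\eta)}=O\big(\delta^2\ln(1/\delta)\,B^2m_*\big)=O(\delta N).
\]

Adding the three counts proves the upper bound for $B\ge B_0$. For $2\le B<B_0$, note that $N^*$ is nondecreasing in $B$ and $\gamma_*$ is nonincreasing in $B$. Hence $N^*(B)\le N^*(B_0)=O(N(B_0))=O(N(B))$, and it suffices to enlarge $K$.
\end{IEEEproof}

\begin{remark}\label{rem:value}
[Value of communication] Fix $\alpha$. In the delay-free setting of \cite[Theorem 1]{Qiu}, with a fixed $\bar\gamma<1$, the least bound $B$ that permits $n$ vehicles is
\[
(1+o(1))\sqrt{2\alpha n\,\frac{1-\bar\gamma}{1+\bar\gamma}}\qquad(n\to\infty).
\]
For $\tau>0$ and $\bar\gamma=1$, formula \eqref{N} becomes
\[
N=\frac{B\big(1+\sqrt{1+B^2\tau^2}\big)}{2\alpha\tau}.
\]
Thus $N^*=O(1/\tau)$ as $\tau\to0$ with $B$ fixed. For fixed $\tau>0$, we have $\gamma_\tau\to0$ as $B\to\infty$. The least bound for $n$ vehicles is then $(1+o(1))\sqrt{2\alpha n}$ for every $\bar\gamma$, including $\bar\gamma=0$. Delayed feedforward in \eqref{ctrl} therefore improves neither the exponent nor the leading constant.
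\end{remark}

\subsection{Dynamic and nonlinear controllers}
We finally ask how much can be gained by leaving the three-gain structure. Consider identical, critically damped feedback combined with non-identical high-pass feedforward:
\begin{equation}\label{hp}
\hat a_i=(2\sqrt\alpha\,s+\alpha)\hat e_i+F_i\,\ee^{-\tau s}\hat a_{i-1},\qquad
F_i=\frac{(h_i-1)s}{h_is+\sqrt\alpha},\qquad h_i=\sqrt{47+2i}.
\end{equation}

\begin{theorem}\label{th:gen}
[Optimal order for general controllers] Let $\alpha,\tau>0$.
\begin{enumerate}
\item Suppose that a platoon \eqref{long} satisfies \eqref{class}, and that $\|e_i\|_H\le\|a_0\|_H/\alpha$ for all $i$, all $H>0$ and all bounded $a_0$. Then
\[
n\le\frac{54}{\alpha}\Big(8B+\frac{2+\ln\Gamma}{\tau}\Big)^2.
\]
\item If $B\ge2\sqrt\alpha$ and $\Gamma\ge2$, there is a stable linear SFSS platoon that satisfies these hypotheses and has length
\[
\max\Big\{\Big\lfloor\frac{B^2}{2\alpha}\Big\rfloor,\ \Big\lfloor\frac1{32\alpha\tau^2}\Big\rfloor-23\Big\}.
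\]
The first entry is attained by the first $n_1$ vehicles of \eqref{design}. The second, whenever it is at least $2$, is attained by \eqref{hp}.
\end{enumerate}
Consequently, for $B\ge2\sqrt\alpha$ and $\Gamma\ge2$, the optimal length is $\Theta((B+1/\tau)^2/\alpha)$, with constants depending only on $\Gamma$, whether or not SFSS is also required.
\end{theorem}
\begin{IEEEproof}
For the first part, apply Lemma~\ref{lem} to the unit step $a_0$. Then $\sum_ie_i(t)\ge t^2/6$ on $[0,H]$, so $H^2/(6\sqrt5)\le n/\alpha$. With $H=n/(2\nu)$, this gives $n\le24\sqrt5\,\nu^2/\alpha\le54\nu^2/\alpha$.

For the second part, assume $\alpha=1$. Theorem~\ref{th:low} provides the first entry, which is at least $2$. Suppose that $n=\lfloor1/(32\tau^2)\rfloor-23\ge2$ and use \eqref{hp}. Then $7\le h_i\le1/(4\tau)$ for $i<n$. The impulse response of $F_i$ has total variation less than $2$, so \eqref{class} holds with $w_i=a_i$. In the right half-plane, $|F_i|\le1-1/h_i$. Hence $C_i=(1-F_iz)/(1+s)^2$, $T_i=1-s^2C_i$ and $G_{i,i+1}=T_iC_{i+1}/C_i$ are bounded and analytic there.

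Fix $i<n$. Write $h=h_i$ and $c=h-1$, and mark vehicle $i+1$ by a prime. Put
\[
M=1+s+cs(1-z),\qquad W=(1+2s)(1+hs)+cs^3z.
\]
Then
\begin{equation}\label{Ghp}
C_i=\frac{M}{(1+hs)(1+s)^2},\qquad
G_{i,i+1}=\frac{M'}{M}\,\frac{W}{(1+h's)(1+s)^2}.
\end{equation}
Expanding on the imaginary axis gives
\begin{align*}
|M|^2&=1+y-2c\sigma+chy\chi,\\
|W|^2&=(1+h^2y)(1+y)^2+2y-(2h-3)y^2-(2h-1)y^3+2cy(2hy-1)\sigma+c(h+2)y^2\chi.
\end{align*}
By \eqref{trig} and $h\tau\le\frac14$,
\begin{equation}\label{M}
1+y/2+chy\chi\le|M|^2\le1+3y/2+y^2/16\le(1+y)^2.
\end{equation}
In particular, $\|C_1\|_\infty\le1$.

The last two terms of $|W|^2$ sum to at most $y^2/2+(c+\frac18)y^3$. Using $h'^2=h^2+2$, we obtain
\[
|W|^2\le(1+h'^2y)(1+y)^2-cy^2(1+y).
\]
Let $x=\frac2{ch}\min\{1,y^2\}$. Since $c^2h\ge4(h^2+3)$ for $h\ge7$,
\[
\frac{cy^2}{(1+y)(1+h'^2y)}\ge\frac{c\min\{1,y^2\}}{2(h^2+3)}\ge x.
\]
So the second factor of $G_{i,i+1}$ in \eqref{Ghp} has squared modulus at most $1-x$.

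For the first factor, note that $0<h'-h\le1/h$ and $c'h'-ch\le2$. Therefore
\[
|M'|^2-|M|^2\le-2(h'-h)\sigma+2y\chi.
\]
If $y\le1$, then $\sigma\ge0$, and the right side is at most $2\tau^2y^2\le x$. If $y\ge1$, it is at most
\[
\frac{2\tau y}{h}+2y\chi\le\frac2{ch}\Big(\frac y2+chy\chi\Big).
\]
In both cases \eqref{M} gives $|M'/M|^2\le1+x$. Thus $|G_{i,i+1}|^2\le1-x^2\le1$. SFSS and $\|C_1\|_\infty\le1$ give the required bound on all the errors.

Finally, the first entry of the maximum is at least $2$, so the maximum is at least an absolute constant times $B^2+\tau^{-2}$. This proves the last assertion.
\end{IEEEproof}

\begin{remark}
[Necessity of square-root growth] The first part needs neither SFSS nor a lower bound on the position gains. For fixed $\tau>0$ and $\Gamma$, any controllers of the class \eqref{class} with length-independent spacing accuracy need $B=\Omega(\sqrt n)$.
\end{remark}

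\section{Lateral control}\label{sec:lat}
Identical gains suffice for lateral SFSS, as shown in \cite{Qiu} without delay and with a Pad\'e approximation of the delay. To combine this with Section~\ref{sec:long}, we record a version for the exact delay.

\begin{theorem}
[Delay-independent lateral string stability] Apply $r_i(t)=k_\phi\phi_i(t)+k_\vartheta\vartheta_i(t)+k_rr_{i-1}(t-\tau)$ to \eqref{lat}, where $k_\phi,k_\vartheta>0$, $0\le k_r<1$, and
\[
k_\phi+2k_\vartheta\ge2\rho(1+k_r),\qquad k_rk_\vartheta^2\le(1-k_r^2)\rho k_\phi.
\]
Then the lateral dynamics are stable and SFSS for every length and every $\tau\ge0$.
\end{theorem}
\begin{IEEEproof}
Put $\kappa=\rho k_\phi$. The angular velocities, and hence both lateral errors, propagate through
\[
G=\frac{k_rzs^2+k_\vartheta s+\kappa}{s^2+(k_\phi+k_\vartheta)s+\kappa},
\]
whose denominator is Hurwitz. On the imaginary axis the numerator has modulus at most $k_ry+(\kappa^2+k_\vartheta^2y)^{1/2}$. Square this bound and use $(\kappa^2+k_\vartheta^2y)^{1/2}\le\kappa+k_\vartheta^2y/(2\kappa)$ in the cross term. The squared modulus of the denominator then exceeds that of the numerator by at least
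\[
k_\phi\big(k_\phi+2k_\vartheta-2\rho(1+k_r)\big)y+\big(1-k_r^2-k_rk_\vartheta^2/\kappa\big)y^2,
\]
which is nonnegative by hypothesis.
\end{IEEEproof}

In the decoupled model, the optimal lengths of Section~\ref{sec:long} are therefore also the optimal lengths for mesh stability, understood as SFSS in both directions.

\section{Numerical examples}\label{sec:num}
Table~\ref{tab} evaluates the closed-form lengths for $\alpha=1\,\mathrm s^{-2}$, $B=10\,\mathrm s^{-1}$ and $\bar\gamma=1$. No simulation is involved. The column $N$ is the asymptotic value \eqref{N}, while the last two columns are lengths for which SFSS has been proved. Without communication, \eqref{design} gives $50$ vehicles. The design \eqref{hp} uses a velocity gain of only $2\,\mathrm s^{-1}$.

\begin{table}[h]
\centering
\caption{Platoon lengths for three V2V delays.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\tau$ (s) & $\gamma_\tau$ & $N$ & Design \eqref{design} & Design \eqref{hp}\\
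\midrule
0.1 & 0.414 & 120.7 & 85 & --\\
0.02 & 0.820 & 505.0 & 383 & 55\\
0.002 & 0.980 & 5000.5 & 3872 & 7789\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and future work}\label{sec:con}
For the cooperative protocol of \cite{Qiu} under the gain bounds \eqref{adm}, we found the largest strongly string stable length to leading order, for large gains and bounded delay, together with gains that attain it. For the larger class \eqref{class} with positive delay, we found the optimal length up to constant factors.

The sharp constant for general controllers and the true size of the error term in Theorem~\ref{th:up} are not determined here. The designs assume ideal actuators and the same delay on every link, so actuation lags and unequal delays are natural next steps.

\end{document}
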